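# Variable selection below the contamination bias in high-dimensional regression with known covariate distribution

Claude

*Autonomous unpublished manuscript*

## Summary

When a fraction $\epsilon$ of the observations is arbitrary, a regression coefficient cannot be estimated with worst-case bias of smaller order than $\epsilon$. We show that almost all members of a large set of much weaker signals can nevertheless be selected, with familywise error control, even if covariates and responses are both contaminated. We assume a known bound $\epsilon<1/2$ and a known covariate distribution that is Gaussian or has independent symmetric components. In the linear model with an unknown symmetric unimodal error density, what outliers can conceal is governed by the expected number of variables that move the linear predictor by more than $B_\epsilon$, the maximum bias of the median. With $k\to\infty$ signals among $d$ well-conditioned Gaussian covariates and $n\gg k\log(nd)$ observations, the sharp threshold for the standardized coefficients is $B_\epsilon/(2\log k)^{1/2}$. This is also the optimal half-length for all but $o(k)$ of $k$ simultaneous confidence intervals, which therefore shorten as their number grows. We find the corresponding selection threshold for logistic and Poisson regression when $\epsilon\to0$ and the linear predictor has bounded mean and variance.

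*Some key words:* Contamination neighbourhood; Familywise error; Generalized linear model; Leverage point; Minimum signal condition; Simultaneous inference.

## 1. Introduction

Robust variable selection aims to find the relevant covariates when a fraction $\epsilon$ of the data does not follow the model. Avella-Medina & Ronchetti (2018) approached this problem for generalized linear models by penalizing the robust quasilikelihood of Cantoni & Ronchetti (2001). Under a minimum signal condition, their Theorem 6 gives sparsity in a contamination neighbourhood, together with a sup-norm error that includes a term of order $\epsilon$. Support recovery follows for signals that exceed this error. They left inference without a minimum signal condition open.

Later work makes the level $\epsilon$ look final. When covariates can be contaminated, a term of order $\epsilon$ is part of the minimax estimation rate (Chen et al., 2018; Gao, 2020), and guarantees for support recovery ask for signals at least that large (Liu et al., 2019). Indeed, any one coefficient below a small multiple of $\epsilon$ can be made indistinguishable from zero. This does not say how many coefficients can be made indistinguishable from zero at the same time, which is the relevant question when there are many signals.

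In this paper we answer that question for a known covariate distribution. Consider the linear model with independent symmetric covariates and an unknown symmetric unimodal error density. Let $B_\epsilon$ be the maximum bias of the median, which is minimax for location (Huber, 1964), and fix $a_-<B_\epsilon<a_+$. We prove that a single contamination hides a whole set $J$ of variables from every rule with familywise error control if
$$\sum_{j\in J}\mathrm{pr}(|\beta_jx_j|>a_-)\leqslant c .$$
Conversely, given a sample size of order $k\log(nd)$ for $k$ signals among $d$ covariates, we construct such a rule whose set $J$ of missed variables satisfies
$$\sum_{j\in J}\mathrm{pr}(|\beta_jx_j|>a_+)\leqslant C$$
with high probability, whatever the contamination. The constants $c,C>0$ do not depend on $n$, $d$, $k$, the coefficients or the covariate distribution.

Thus, at fixed $\epsilon$, almost all signals can be found at strength $(\log k)^{-1/2}$ for Gaussian covariates, and just above $k^{-1/\nu}$ for covariates with tail index $\nu$. We also treat correlated Gaussian covariates, generalized linear models, confidence intervals and computation. The error control holds in finite samples and needs no model for the response.

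Our rule relies on the leverage points that bounded-influence estimators downweight. It tests variable $j$ only on observations in which that variable is extreme, so an outlier must be extreme in coordinate $j$ to disturb the test. An observation that is extreme in too many coordinates is unlike the clean data and can be ignored. The outliers must then be shared among the tests, and an average test faces only a fraction $\epsilon$ of them.

Two recent papers are closest to ours. Diakonikolas et al. (2026) use the tails of the design to obtain consistent estimation at fixed $\epsilon$ when only responses are contaminated. We share their use of leverage, but allow arbitrary outlying covariates, under which consistent estimation is impossible. Chen et al. (2025) show that the Gaussian means compatible with one contaminated distribution can be covered by $\exp\{O(\delta^{-2})\}$ balls of radius $\delta$, refining an overlap argument of Diakonikolas et al. (2018). Theirs is a location counterpart, with unspecified constants, of the Gaussian case of our bounds.

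We borrow three further ideas. Testing conditional independence through a known covariate distribution is the approach of Candès et al. (2018). Luo & Gao (2024) exploit the fact that outliers cannot deplete a tail event by more than a factor $1-\epsilon$. Test supermartingales were used under contamination by Wang & Ramdas (2023), and for conditional independence by Shaer et al. (2023). For recovery of almost all signals without contamination, see Butucea et al. (2018).

## 2. A selection rule based on leverage points

### 2·1. *Setting*

Let $Z_1,\ldots,Z_n$ be independent copies of $Z=(x,y)\in\mathbb R^d\times\mathbb R$, drawn from
$$F_\epsilon=(1-\epsilon)F+\epsilon G,$$
where $G$ is arbitrary and $\epsilon\in(0,1/2)$ is known. The neighbourhoods are nested, so $\epsilon$ need only be an upper bound. Put $\bar\epsilon=\epsilon/(1-\epsilon)$. Probabilities and expectations involving a single pair $(x,y)$ refer to $F$ unless stated otherwise. We use two conditions.

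*Condition* 1. The distribution of $x$ is known, and either (a) its components are independent and symmetric about zero, or (b) it is $N(0,\Sigma)$ with $\Sigma$ positive definite.

*Condition* 2. The linear predictor is $\eta=\beta_0+x^{\rm T}\beta$, and $S=\{j\geqslant1:\beta_j\ne0\}$ has at most $k$ elements, where $k\leqslant d$ is known. Moreover, one of the following holds:

(a) $y=\eta+u$, where $u$ is independent of $x$ and has an unknown symmetric density $f$ that is nonincreasing on $[0,\infty)$; here we set $\mu(t)=t$;

(b) given $x$, the response has density $f(y\mid\eta)=\exp[\{y\eta-\kappa(\eta)\}/\phi]$ with respect to a fixed measure, where $\kappa$ is finite on $\mathbb R$ and $\mu=\kappa'$ is strictly increasing.

Write $x_{-j}$ for the covariates other than $x_j$. Under Condition 1(a), let $z_j=x_j$ and $\lambda=1$. Under Condition 1(b), let $z_j=x_j-E(x_j\mid x_{-j})$ and $s_j^2=\mathrm{var}(z_j)$, and let $\lambda$ be the largest eigenvalue of the correlation matrix of $(z_1,\ldots,z_d)$. This is at most the condition number of $\Sigma$. In both cases $z_j$ is symmetric and independent of $x_{-j}$. We call
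$$D_j=\beta_jz_j$$
the contribution of variable $j$. The remainder $\eta-D_j$ is an affine function of $x_{-j}$.

Variable $j$ is *null* if $x_j$ and $y$ are conditionally independent given $x_{-j}$. A selection rule $\hat S$ is *$\alpha$-valid* if it selects some null variable with probability at most $\alpha$, for every $F$ with the given covariate distribution and every $G$. A set $J$ can be *concealed* at $F$ if there is one $G$ under which, for all $n$ and $\alpha$, every $\alpha$-valid rule has $\mathrm{pr}(j\in\hat S)\leqslant\alpha$ for all $j\in J$.

We need to measure the effect of shifting the linear predictor by $\pm a$. Let $H(\cdot\mid t)$ be the distribution function of $y$ when $\eta=t$, and define
$$\Gamma(t,a)=H\{\mu(t)\mid t-a\}-H\{\mu(t)\mid t+a\},\qquad \Gamma_j(a)=E\{\Gamma(\eta-D_j,a)\}.$$
Under Condition 2(a), $\Gamma_j(a)=\mathrm{pr}(|u|\leqslant a)$ for all $j$, and we denote this common value by $\Gamma^*(a)$. The maximum bias $B_\epsilon$ of the median is the unique solution of
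$$\mathrm{pr}(|u|\leqslant B_\epsilon)=\bar\epsilon .$$
Under Condition 2(b), we define instead
$$\Gamma^*(a)=E\int_{-a}^ah(\eta+t)\,{\rm d}t,\qquad h(t)=\frac{E\{|y-\mu(t)|\mid\eta=t\}}{2\phi}.$$

### 2·2. *The rule*

Fix a slack $\theta\in(0,1]$, and set
$$\Lambda\geqslant\Lambda_0=\frac{48\lambda}{\theta^2}\log\frac{80}{\theta\epsilon},\qquad L=(1+\theta/4)\Lambda,\qquad\gamma=\theta\epsilon/8 .$$
A *proposal* $\omega=(b_0,b,a,J)$ consists of an intercept $b_0$, a vector $b$ with at most $k$ nonzero entries, a number $a>0$, and a subset $J$ of the support of $b$. We require that
$$w=\sum_{j\in J}\pi_j\in(\Lambda-1,\Lambda],\qquad\pi_j=\mathrm{pr}(b_jz_j>a).$$
Write $\eta^b=b_0+x^{\rm T}b$. Let $K^\pm$ be the number of $j\in J$ with $\pm b_jz_j>a$, and let $\mathcal C=\{K^+\leqslant L,\ K^-\leqslant L\}$. For $j\in J$, define
$$A_j=\mathcal C\cap\Big[\{b_jz_j>a,\ y\leqslant\mu(\eta^b-b_jz_j)\}\cup\{b_jz_j<-a,\ y>\mu(\eta^b-b_jz_j)\}\Big],$$
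$$p_j=\{\pi_j-\mathrm{pr}(|b_jz_j|>a,\ \mathcal C^{\rm c})\}_+ .$$
On $A_j$, variable $j$ is extreme but the response moves against the direction that $b_j$ predicts. The number $p_j$ depends only on the proposal and the covariate distribution, and we shall see that $F_\epsilon(A_j)\geqslant(1-\epsilon)p_j$ if $j$ is null. A shortage of observations in $A_j$ is therefore evidence for $j$ that outliers cannot fake. We measure it by
$$X_j(Z)=(1-\gamma)(1-\epsilon)p_j-1(Z\in A_j).$$
The *gain* $g(\omega)$ is the expectation of $\sum_{j\in J}X_j(Z)$ under $F_\epsilon$. Let $\hat g(\omega)$ be the average of this sum over the first $\lfloor n/2\rfloor$ observations.

Start from $\hat S=\emptyset$ and scores $T_1=\cdots=T_d=0$. For each remaining observation $Z_i$ in turn:

(i) among proposals with $J\cap\hat S=\emptyset$, choose one whose $\hat g$ is within $\gamma\Lambda$ of the supremum, and stop if there are no such proposals;

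(ii) add $X_j(Z_i)$ to $T_j$ for each $j\in J$;

(iii) put into $\hat S$ every $j$ with $T_j\geqslant\gamma^{-1}\log(d/\alpha)$.

The choice in (i) is made before $Z_i$ is seen. As usual, we take such choices and suprema to be measurable.

## 3. Selection and inference in a contamination neighbourhood

### 3·1. *The signals that can be concealed*

Our first two theorems are nonasymptotic and impose no minimum signal condition. All proofs are in the Appendix.

**THEOREM 1.** *Under Condition 1, the rule of § 2·2 is $\alpha$-valid for every $n$. Suppose that Condition 2 also holds, fix $a>0$, and let $S_a=\{j\in S:\Gamma_j(a)\geqslant(1+\theta)\bar\epsilon\}$. There are universal constants $C,c>0$ such that, if*
$$n\geqslant C(\theta\epsilon)^{-2}k\log(nd/\alpha),\tag{1}$$
*then for every $G$, with probability at least $1-2\exp(-cn\theta^2\epsilon^2)$,*
$$\sum_{j\in S_a\setminus\hat S}\mathrm{pr}(|D_j|>a)\leqslant2\Lambda .\tag{2}$$

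**THEOREM 2.** *Under Conditions 1 and 2, a set $J$ can be concealed if, for some $a>0$,*
$$\Gamma^*(a)+\sum_{j\in J}\mathrm{pr}(|D_j|>a)\leqslant\bar\epsilon .\tag{3}$$
*Under Condition 2(b), $a$ may also be a nonnegative function of $x$.*

In the linear model the two theorems meet at $B_\epsilon$. For any $a>B_\epsilon$ we have $S_a=S$ once $\theta$ is small, and for any $a<B_\epsilon$ condition (3) allows the sum to be a positive constant. This gives the two displays in § 1. The rule is not told $a$, $f$ or the signal sizes.

Theorem 2 uses much less than $\alpha$-validity. It applies to any rule with error control around linear models with symmetric unimodal errors, under Condition 2(a), or around the given generalized linear model, under Condition 2(b). For independent covariates, error control around $k$-sparse models suffices.

### 3·2. *Sharp thresholds for Gaussian covariates*

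For Gaussian covariates the bounds determine the exponent of the number of missed signals.

**THEOREM 3.** *Assume Conditions 1(b) and 2. Let $k\to\infty$, with $\lambda$ bounded, $\alpha\geqslant1/(nd)$ and $n\epsilon^2/\{k\log(nd)\}\to\infty$. Consider either*

(i) *the linear model with $\epsilon$ and $f$ fixed, and $a_*=B_\epsilon$; or*

(ii) *logistic or Poisson regression with $\beta_0$ and $\mathrm{var}(\eta)$ bounded, $\epsilon\to0$, $\log(1/\epsilon)=O(\log k)$, and $a_*=\epsilon/E|y-\mu(\eta)|$.*

*Fix $0<r_1<r<r_2$ and put $\delta=a_*(2r\log k)^{-1/2}$. Then:*

(a) *if $\Lambda=\Lambda_0$ and $\theta\to0$ slowly enough, the rule of § 2·2 misses at most $k^{r_2}$ of the variables with $s_j|\beta_j|\geqslant\delta$, with probability tending to one uniformly in $G$;*

(b) *for large $k$, every set of at most $k^{r_1}$ variables with $s_j|\beta_j|\leqslant\delta$ can be concealed.*

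Taking $r$ on either side of 1 gives an all-or-nothing transition at
$$\delta_*=\frac{a_*}{(2\log k)^{1/2}} .$$
If $k$ standardized signals exceed $\delta_*$ by a fixed factor, all but $o(k)$ are found. If they fall below it by a fixed factor, there is a contamination under which no valid rule does better than selecting each of them with probability $\alpha$. In case (i), $\delta_*$ tends to zero although the neighbourhood does not shrink. Exact recovery remains impossible at this scale, by part (b).

Knowing the error distribution helps very little when it is normal. For $N(0,\sigma^2)$ errors, Theorem 2 under Condition 2(b) gives the lower bound with $B_\epsilon$ replaced by $(\pi/2)^{1/2}\sigma\bar\epsilon$. At $\epsilon=0{\cdot}1$ the two constants are $0{\cdot}1397\sigma$ and $0{\cdot}1393\sigma$.

### 3·3. *Simultaneous confidence intervals*

Suppose that a separate sample has produced an estimate $\tilde\beta$ and a set $M$ of $k$ variables of interest, for example a selected model. We seek intervals for the coefficients in $M$.

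**THEOREM 4.** *Consider case* (i) *of Theorem 3 with $\alpha$ fixed, and fix $\xi\in(0,1)$.*

(a) *There are intervals $I_j$ $(j\in M)$ with simultaneous coverage at least $1-2\alpha$, for every $n$, every $G$, and every linear model with the given covariate distribution and errors independent of $x$. If*
$$\sum_{j\in M}s_j^2(\tilde\beta_j-\beta_j)^2=o_{\rm p}(k/\log k),\tag{4}$$
*then all but $o_{\rm p}(k)$ of them have half-length $(1+\xi)\delta_*/s_j$.*

(b) *Suppose that intervals $I_j$ have marginal coverage at least $1-\alpha$ throughout the neighbourhood of every linear model with the given covariate distribution and symmetric unimodal errors. For large $k$ and any given $M$, there is one $G$ under which each $I_j$ $(j\in M)$ has half-length at least $(1-\xi)\delta_*/s_j$ with probability at least $1-2\alpha$.*

Requirement (4) is weak. We show in the Appendix that a sparse version of the least median of squares estimator (Rousseeuw, 1984), computed from $n$ further observations, makes its left side $O_{\rm p}(1)$.

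The usual Bonferroni correction multiplies lengths by about $(2\log k)^{1/2}$. Here, where contamination dominates sampling error, that factor appears in the denominator. The interval for one prespecified coefficient cannot be guaranteed to shrink, but the outliers cannot attack most of the coefficients at once.

### 3·4. *Computation*

Step (i) is an exhaustive search. It can be replaced by a plug-in choice, at the price of a constant factor in the threshold. Given a $k$-sparse estimate $\tilde\beta$ from separate data, take $b=\tilde\beta$, $b_0=0$ and a fixed $a$. Form $J$ by adding unselected variables from the support of $\tilde\beta$, in index order, until $w>\Lambda-1$, and stop if this is impossible. All $n$ observations are now used in steps (ii) and (iii).

**THEOREM 5.** *Let $x\sim N(0,I)$. The plug-in rule is $\alpha$-valid and runs in polynomial time, counting an evaluation of the normal distribution function as one operation. Suppose that Condition 2(a) holds with $\beta_0=0$ and $u\sim N(0,\sigma^2)$. Fix $\epsilon$, $\sigma$, $\rho$ and $\xi>0$. Let $k\to\infty$ and $n/\{k\log(d/\alpha)\}\to\infty$, and assume that $\mathrm{pr}(\|\tilde\beta-\beta\|_2\leqslant\rho)\to1$. Then, for $\Lambda=\log k$ and suitable $a$ and $\theta$ depending only on $(\epsilon,\sigma,\rho,\xi)$, the rule misses only $o_{\rm p}(k)$ of the variables with*
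$$|\beta_j|\geqslant(1+\xi)(1+\rho^2/\sigma^2)^{1/2}B_\epsilon(2\log k)^{-1/2}.$$

The initial estimate need not be consistent. For small $\epsilon$, polynomial-time estimators with small $\rho/\sigma$ are available from samples of size roughly $k^2\log d$ (Liu et al., 2020), and the extra factor is then close to one.

### 3·5. *Unknown covariate distribution*

Some information about the covariates is essential, but a common marginal distribution can take the place of a known one.

**THEOREM 6.** (a) *Suppose that the covariates are independent with a common continuous symmetric distribution, which is unknown. Put $\Lambda=\lceil\gamma^{-2}\rceil$. There is a rule depending only on $(k,\epsilon,\theta,\alpha)$ that is $\alpha$-valid for all such distributions. Suppose also that Condition 2(a) and* (1) *hold, and fix $a,\delta>0$ with $\mathrm{pr}(|u|\leqslant a)\geqslant(1+\theta)\bar\epsilon$. With the probability stated in Theorem 1, the rule misses at most $4\Lambda/\mathrm{pr}(\delta|x_1|>a)$ of the variables with $|\beta_j|\geqslant\delta$.*

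(b) *Suppose that a rule has familywise error at most $\alpha$ throughout the neighbourhood of every linear model with normal errors and independent centred normal covariates whose variances lie in $[1-\epsilon,1]$. On uncontaminated data from a linear model with $x\sim N(0,I)$ and $u\sim N(0,\sigma^2)$, it selects each variable with $|\beta_j|\leqslant\sigma\epsilon$ with probability at most $\alpha$.*

## 4. Examples

### 4·1. *Heavy-tailed covariates*

Consider the linear model with fixed $\epsilon$ and $f$, independent Student $t_\nu$ covariates, and $k$ coefficients of size $\delta\to0$. Then $\mathrm{pr}(|D_j|>a)$ is of order $\delta^\nu$. By Theorems 1 and 2, under (1), the best achievable worst-case number of missed signals is of order $\min(k,\delta^{-\nu})$. Almost all signals can be found precisely when $\delta k^{1/\nu}\to\infty$. The improvement on the contamination bias is now a power of $k$, and by Theorem 6(a) it does not require knowing $\nu$.

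### 4·2. *Sparse covariates*

In the same model, let each covariate equal $\pm1$ with probability $p/2$ each and zero otherwise, where $p<\bar\epsilon$. Theorem 2, with $a$ small, shows that any one coefficient can be concealed however large it is. Nevertheless, if all signals have a fixed size $\delta>B_\epsilon$, Theorem 1 with small $\theta$ shows that at most $2\Lambda/p$ are missed. This is a vanishing fraction when $kp\to\infty$. If $\delta\leqslant B_\epsilon$, taking $a=\delta$ in (3) conceals them all.

These examples concern large $k$. We have not optimized $\Lambda_0$, and (2) allows a bounded number of strong signals to be missed. The results also depend on the mixture form of $F_\epsilon$; they do not cover an adversary who can selectively delete clean observations.

## Appendix

### *Preliminary lemmas*

Write $N_\omega(Z)=\sum_{j\in J}1(Z\in A_j)$. Lemmas 1–3 assume Condition 1. The standard concentration inequalities used below can be found in Boucheron et al. (2013).

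**LEMMA 1.** *For every proposal, $N_\omega\leqslant L$ at every point of $\mathbb R^{d+1}$, and $F(A_j)\geqslant p_j$ for each null $j\in J$.*

*Proof.* The first alternative in $A_j$ implies $y<\mu(\eta^b)$, and the second implies $y>\mu(\eta^b)$. At a given point, therefore, all events $A_j$ that occur do so through the same alternative. Their number is at most $\max(K^+,K^-)$, which is at most $L$ on $\mathcal C$.

If $j$ is null, then $z_j$ is independent of $(x_{-j},y)$, and hence of the event $\mathcal E=\{y\leqslant\mu(\eta^b-b_jz_j)\}$. By symmetry, the union in the definition of $A_j$ has probability $\pi_j\mathrm{pr}(\mathcal E)+\pi_j\mathrm{pr}(\mathcal E^{\rm c})=\pi_j$. Intersecting with $\mathcal C$ removes at most $\mathrm{pr}(|b_jz_j|>a,\mathcal C^{\rm c})$. ∎

**LEMMA 2.** *If a proposal satisfies $\sum_{j\in J}F(A_j)\leqslant w\{1-(1+\theta)\bar\epsilon\}+R$ with $R\geqslant0$, then $g(\omega)\geqslant4\gamma\Lambda-R$ for every $G$.*

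*Proof.* For nonnegative measurable functions $\varphi_j$,
$$E\prod_j\varphi_j(z_j)\leqslant\prod_j\{E\varphi_j(z_j)^\lambda\}^{1/\lambda}.$$
This is immediate under independence. For centred jointly Gaussian variables whose correlation matrix is at most $\lambda I$, it is Theorem 1 of Chen et al. (2015).

Put $\tau=\theta/4$ and $\zeta=\lambda^{-1}\log(1+\tau)$. Then
$$Ee^{\zeta K^+}\leqslant\prod_{j\in J}(1+\tau\pi_j)^{1/\lambda}\leqslant e^{\tau\Lambda/\lambda}.$$
Since $\zeta L\geqslant\tau\Lambda/\lambda\geqslant1$, we have $t\leqslant Le^{\zeta(t-L)}$ for $t\geqslant L$. Using $(1+\tau)\log(1+\tau)-\tau\geqslant\tau^2/3$, we obtain
$$E\{K^+1(K^+>L)\}\leqslant L\exp\{-\Lambda\theta^2/(48\lambda)\}\leqslant L\theta\epsilon/80 .$$
The same bound holds for $K^-$. As $K^++K^-\leqslant2\max(K^+,K^-)$ and $4L\leqslant5\Lambda$,
$$w-\sum_{j\in J}p_j\leqslant E\{(K^++K^-)1(\mathcal C^{\rm c})\}\leqslant4L\theta\epsilon/80\leqslant\gamma\Lambda/2 .$$
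Consequently
$$(1-\gamma)(1-\epsilon)\sum_{j\in J}p_j\geqslant(1-\epsilon)w-3\gamma\Lambda/2 .$$
By Lemma 1, $E_GN_\omega\leqslant L$, so
$$E_{F_\epsilon}N_\omega\leqslant(1-\epsilon)w-(1+\theta)\epsilon w+R+\epsilon L .$$
Subtracting, and using $w>\Lambda-1$,
$$g(\omega)\geqslant(1+\theta)\epsilon w-\epsilon L-3\gamma\Lambda/2-R\geqslant6\gamma\Lambda-2\epsilon-3\gamma\Lambda/2-R .$$
Finally, $2\epsilon\leqslant\gamma\Lambda/2$ because $\theta\Lambda\geqslant32$. ∎

**LEMMA 3.** *Let $m=\lfloor n/2\rfloor$. Under* (1), *$\sup_\omega|\hat g(\omega)-g(\omega)|\leqslant\gamma\Lambda$ with probability at least $1-\exp(-m\gamma^2/4)$.*

*Proof.* The difference $g-\hat g$ is the centred empirical mean of $N_\omega\in[0,L]$. There are at most $(2d+1)^k$ choices of the support of $b$ and its subset $J$. Fix one of them and $m$ sample points.

Each set $\{t:y\leqslant\mu(t)\}$ is a half-line, empty, or all of $\mathbb R$. The values of $N_\omega$ at the sample points are therefore determined by the signs of at most $3mk$ affine functions of the at most $k+2$ free parameters in $(b_0,b,a)$. A family of $P$ affine functions on $\mathbb R^q$ has at most $\sum_{i\leqslant q}2^i\binom Pi\leqslant(2P+1)^q$ sign vectors. Hence the logarithm of the number of possible vectors of values is $O\{k\log(nd)\}$.

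Symmetrization and the maximal inequality for finitely many Rademacher averages bound the expected supremum by a universal multiple of $L\{k\log(nd)/m\}^{1/2}$. This is at most $\gamma\Lambda/2$ if $C$ in (1) is large enough. By the bounded differences inequality, the supremum exceeds its mean by $\gamma\Lambda/2$ with probability at most $\exp\{-m\gamma^2\Lambda^2/(2L^2)\}\leqslant\exp(-m\gamma^2/4)$. ∎

The next lemma does not depend on the form of the events, so it also covers the variants of the rule.

**LEMMA 4.** *Run steps* (ii) *and* (iii) *on $m$ observations, with $\Lambda\geqslant1$. Suppose that each proposal is chosen from the past and has $J\cap\hat S=\emptyset$, $0\leqslant p_j\leqslant1$ and $N_\omega\leqslant L$. Let $\mathcal I$ be a fixed set such that $F(A_j)\geqslant p_j$ whenever $j\in J\cap\mathcal I$. Then:*

(a) *$\mathrm{pr}(\hat S\cap\mathcal I\ne\emptyset)\leqslant\alpha$;*

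(b) *if $|\mathcal I^{\rm c}|\leqslant k$ and $m\gamma^2\geqslant2k\{\log(d/\alpha)+1\}$, the probability that all $m$ steps are carried out with proposals of gain at least $\gamma\Lambda$ is at most $\exp(-m\gamma^2/4)$.*

*Proof.* For $j\in J\cap\mathcal I$ we have $F_\epsilon(A_j)\geqslant(1-\epsilon)p_j$. Conditionally on the past, therefore, $E_{F_\epsilon}X_j\leqslant0$ and
$$E_{F_\epsilon}e^{\gamma X_j}\leqslant\exp\{\gamma(1-\gamma)(1-\epsilon)p_j-(1-e^{-\gamma})F_\epsilon(A_j)\}\leqslant1,$$
since $1-e^{-\gamma}\geqslant\gamma(1-\gamma)$. Thus $e^{\gamma T_j}$ is a nonnegative supermartingale starting at one, and it reaches $d/\alpha$ with probability at most $\alpha/d$. A union bound gives (a).

For (b), let $Y_i$ be the total added at step $i$ to the scores with indices outside $\mathcal I$, with $Y_i=0$ after stopping. A score is frozen once its variable is selected, and each increment is at most one. Hence
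$$\sum_{i=1}^mY_i\leqslant k\{\gamma^{-1}\log(d/\alpha)+1\}\leqslant m\gamma\Lambda/2 .$$
The indices in $\mathcal I$ contribute nonpositively to the gain, so the conditional mean of $Y_i$ is at least the gain of the proposal used. On the event in (b), the martingale $\sum_i\{Y_i-E(Y_i\mid\text{past})\}$ is therefore at most $-m\gamma\Lambda/2$. Given the past, $Y_i$ lies in an interval of length $L$. The Hoeffding–Azuma inequality bounds the probability by $\exp\{-m\gamma^2\Lambda^2/(2L^2)\}\leqslant\exp(-m\gamma^2/4)$. ∎

### *Proof of Theorem 1*

Validity follows from Lemmas 1 and 4(a), with $\mathcal I$ the set of null variables.

Now consider a proposal with $(b_0,b)=(\beta_0,\beta)$, the given $a$, and $J\subseteq S_a$. The variable $\eta_j=\eta-D_j$ is independent of $D_j$. Also $H(y\mid t)$ is nonincreasing in $t$, by the monotone likelihood ratio property in the case of Condition 2(b). Hence
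$$F(A_j)\leqslant\pi_jE\big[H\{\mu(\eta_j)\mid\eta_j+a\}+1-H\{\mu(\eta_j)\mid\eta_j-a\}\big]=\pi_j\{1-\Gamma_j(a)\}.$$
By Lemma 2, every such proposal has gain at least $4\gamma\Lambda$.

Suppose that (2) fails at the end. As $\hat S$ only grows, $\sum_{j\in S_a\setminus\hat S}\mathrm{pr}(D_j>a)>\Lambda$ at every step. Each term is at most $1/2$, so some subset of $S_a\setminus\hat S$ has total weight in $(\Lambda-1,\Lambda]$. A proposal with gain at least $4\gamma\Lambda$ is thus always available. On the event of Lemma 3, the proposal chosen has gain at least $4\gamma\Lambda-3\gamma\Lambda=\gamma\Lambda$ at every step. Lemma 4(b), with $\mathcal I=S^{\rm c}$, completes the proof. ∎

### *Proof of Theorem 2*

We construct distributions $F_j$ $(j\in J)$ with the given covariate distribution, such that $j$ is null under $F_j$. We also construct a measure $Q$ of mass at most $1+\bar\epsilon=(1-\epsilon)^{-1}$, with $Q\geqslant F$ and $Q\geqslant F_j$ for all $j\in J$.

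This suffices. The normalization $F^*$ of $Q$ satisfies $F^*\geqslant(1-\epsilon)F$ and $F^*\geqslant(1-\epsilon)F_j$, so it belongs to all of their neighbourhoods. Validity at $F_j$ then gives $\mathrm{pr}(j\in\hat S)\leqslant\alpha$ under $F^*$. This way of matching several distributions appears in Lemma 3.3 of Diakonikolas et al. (2026).

Under Condition 2(a), (3) implies $\mathrm{pr}(|u|\leqslant a)<1$, so $f(a)>0$. Put $\ell=\Gamma^*(a)/\{2f(a)\}$ and define
$$\tilde f(v)=f\{a+(|v|-\ell)_+\},\qquad e(v)=\begin{cases}f(v),&|v|\leqslant a,\\ \tilde f(|v|-a),&|v|>a.\end{cases}$$
The function $\tilde f$ is symmetric and unimodal, with integral $2\ell f(a)+\mathrm{pr}(|u|>a)=1$. The integral of $e$ is $1+\Gamma^*(a)$.

We have $e\geqslant f$, because $a+(|v|-a-\ell)_+\leqslant|v|$ for $|v|>a$. We also have $\tilde f(v+t)\leqslant e(v)$ whenever $|t|\leqslant a$. For $|v|\leqslant a$ this follows from $\tilde f\leqslant f(a)\leqslant f(v)$, and for $|v|>a$ it follows from $|v+t|\geqslant|v|-a$.

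Let $F_j$ be the linear model with predictor $\eta-D_j$ and error density $\tilde f$. Define $Q$ by combining the covariate distribution with the kernel
$$e(y-\eta)+\sum_{j\in J}1(|D_j|>a)\tilde f(y-\eta+D_j).$$
Then $Q\geqslant F$ and $Q\geqslant F_j$, and the mass of $Q$ is one plus the left side of (3).

Under Condition 2(b), let $F_j$ be the same generalized linear model with predictor $\eta-D_j$, and use the kernel
$$\sup_{|t|\leqslant a}f(y\mid\eta+t)+\sum_{j\in J}1(|D_j|>a)f(y\mid\eta-D_j).$$
The supremum is at most
$$f(y\mid\eta-a)+\int_{-a}^a\phi^{-1}\{y-\mu(\eta+t)\}_+f(y\mid\eta+t)\,{\rm d}t,$$
whose integral over $y$ is $1+\int_{-a}^ah(\eta+t)\,{\rm d}t$. The mass is again at most $1+\bar\epsilon$. This argument is pointwise in $x$, so $a$ may depend on $x$. ∎

### *Proof of Theorem 3*

Let $q(t)=\mathrm{pr}\{|N(0,1)|>t\}$, so that $q(t)\leqslant e^{-t^2/2}$ and $q(ca_*/\delta)=k^{-c^2r+o(1)}$ for fixed $c>0$. Choose $\theta\to0$ so slowly that $\theta=k^{-o(1)}$ and (1) holds for large $k$. Then $\Lambda_0=k^{o(1)}$. Fix $c_1<1<c_2$ with $r_1<c_1^2r$ and $c_2^2r<r_2$.

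In case (i), $\Gamma^*(c_1a_*)<\bar\epsilon<\Gamma^*(c_2a_*)$. For $a=c_2a_*$ and large $k$ we have $S_a=S$, and (2) bounds the number of missed variables in (a) by $2\Lambda_0/q(a/\delta)\leqslant k^{r_2}$. For $a=c_1a_*$, the sum in (3) is at most $k^{r_1-c_1^2r}\to0$, which gives (b).

In case (ii), $\phi=1$, the function $h$ is continuous and positive, and $h(t)\leqslant e^{|t|}$. Differentiating the distribution function gives
$$\Gamma(t,a)=\int_{-a}^aE\big[\{y-\mu(t+v)\}1\{y>\mu(t)\}\mid\eta=t+v\big]\,{\rm d}v .$$
The integrand lies between $h(t+v)-|\mu(t+v)-\mu(t)|$ and $h(t+v)$, and $|\mu(t+v)-\mu(t)|\leqslant|v|e^{|t|+|v|}$. Both $\eta$ and $\eta-D_j$ are normal with bounded mean and variance. Thus, as $a\to0$, uniformly in $j$,
$$\Gamma_j(a)=2a\{Eh(\eta-D_j)+o(1)\},\qquad\Gamma^*(a)=2a\{Eh(\eta)+o(1)\}.$$
Here $2Eh(\eta)=E|y-\mu(\eta)|$ is bounded away from zero and infinity.

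The definition of $\lambda$ gives $\Sigma^{-1}\leqslant\lambda\,\mathrm{diag}(s_j^{-2})$, so
$$\sum_js_j^2v_j^2\leqslant\lambda v^{\rm T}\Sigma v\qquad(v\in\mathbb R^d).\tag{A1}$$
Only $O(\log^2k)$ variables therefore have $s_j|\beta_j|>1/\log k$. For the others, $Eh(\eta-D_j)=Eh(\eta)+o(1)$ uniformly, so $\Gamma_j(c_2a_*)=\{c_2+o(1)\}\epsilon$. Part (a) now follows from (2) as before.

For (b), use the function $a(x)=W=\max_{j\in J}|D_j|$ in Theorem 2, so that the sum in (3) vanishes. For $t>0$,
$$\mathrm{pr}(W>ta_*)\leqslant k^{r_1-rt^2}.$$
Hence $\mathrm{pr}(W>c_1a_*)\to0$, and $W/a_*$ and $e^{|\eta|+W}$ have bounded moments of every order. By Hölder's inequality,
$$\Gamma^*(W)\leqslant\Gamma^*(c_1a_*)+E\{2We^{|\eta|+W}1(W>c_1a_*)\}=\{c_1+o(1)\}\epsilon,$$
which is less than $\bar\epsilon$ for large $k$. ∎

### *Proof of Theorem 4*

For (a), condition on $M$ and $\tilde\beta$, and put $\delta=(1+\xi)\delta_*$. For each sign $\iota=\pm1$, replace the response by
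$$y^\iota=\iota\Big\{y-\sum_{j\in M}(\tilde\beta_j-\iota\delta/s_j)x_j\Big\}.$$
The new data follow a contaminated linear model with coefficients $\beta^\iota$, where
$$\beta_j^\iota=\iota(\beta_j-\tilde\beta_j)+\delta/s_j\qquad(j\in M).$$
Run the rule with sparsity $2k$, allowing only proposals with $J\subseteq M$ and $b_j>0$ on $J$. Set $I_j=[\tilde\beta_j-\delta/s_j,\tilde\beta_j+\delta/s_j]$ if $j$ is selected in both runs, and $I_j=\mathbb R$ otherwise.

We can write $y^\iota-(\eta^b-b_jz_j)=V+\beta_j^\iota z_j$, with $V$ independent of $z_j$. If $\beta_j^\iota\leqslant0<b_j$, the union defining $A_j$ contains
$$\{b_jz_j>a,\ V\leqslant0\}\cup\{b_jz_j<-a,\ V>0\},$$
so $F(A_j)\geqslant p_j$. Lemma 4 therefore applies with $\mathcal I^{\rm c}=\{j\in M:\beta_j^\iota>0\}$. By its part (a), with probability at least $1-2\alpha$ every variable selected twice has $|\beta_j-\tilde\beta_j|<\delta/s_j$. This proves coverage.

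Under Condition 2, $\beta^\iota$ is $2k$-sparse, and the proposals used in the proof of Theorem 1 are allowed when $J\subseteq\mathcal I^{\rm c}$. That proof thus gives (2) for the variables in $\mathcal I^{\rm c}$. By (4), all but $o_{\rm p}(k)$ variables in $M$ have $s_j|\tilde\beta_j-\beta_j|\leqslant\xi\delta_*/2$, and for these $s_j\beta_j^\iota\geqslant(1+\xi/2)\delta_*$. As in Theorem 3(a), each run misses only $o_{\rm p}(k)$ of them.

For (b), put $\delta=(1-\xi)\delta_*$ and $a=(1-\xi/2)B_\epsilon$. Apply the construction in the proof of Theorem 2 to the $2k$ predictors $\eta\pm\delta z_j/s_j$ $(j\in M)$. The mass of $Q$ is $1+\Gamma^*(a)+2kq(a/\delta)$, which is below $1+\bar\epsilon$ for large $k$. Under $F^*$, the interval $I_j$ contains each of $\beta_j\pm\delta/s_j$ with probability at least $1-\alpha$. This proves (b).

It remains to justify the remark after the theorem. Let $(\tilde\beta_0,\tilde\beta)$ minimize the median absolute residual among $k$-sparse fits. Choose $t$ with $(1-\epsilon)\mathrm{pr}(|u|\leqslant t)>1/2$. By the counting argument in Lemma 3, the empirical frequencies of the sets $\{|y-\eta^b|\leqslant t\}$ converge uniformly over such fits. With probability tending to one, the set belonging to $\tilde\beta$ therefore contains half the sample, and so has $F$-probability at least $1/2-\epsilon-o(1)$. Conditioning on $u$ shows that this probability is at most $2t(2\pi v)^{-1/2}$, where $v=(\tilde\beta-\beta)^{\rm T}\Sigma(\tilde\beta-\beta)$. Hence $v=O_{\rm p}(1)$, and (A1) gives the claim. ∎

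### *Proof of Theorem 5*

Validity follows from Lemmas 1 and 4(a). At most $k+1$ different proposals are used. Each $p_j$ is obtained from the joint distribution of the two counts over $J\setminus\{j\}$, which is a convolution of fewer than $k$ three-point distributions. The running time is therefore polynomial.

Put $B'=(1+\rho^2/\sigma^2)^{1/2}B_\epsilon$ and choose $B'<a_1<a<a_2<(1+\xi)B'$. Choose $\theta\in(0,1]$ with
$$\mathrm{pr}\{|N(0,\sigma^2+\rho^2)|\leqslant a_1\}\geqslant(1+\theta)\bar\epsilon .$$
For large $k$ we have $\Lambda\geqslant\Lambda_0$. Condition on $\Delta=\beta-\tilde\beta$, with $\|\Delta\|_2\leqslant\rho$. Then
$$y-(\eta^b-b_jx_j)=V_j+\beta_jx_j,\qquad V_j=u+\sum_{l\ne j}\Delta_lx_l .$$
The variable $V_j$ is independent of $x_j$ and is centred normal with variance at most $\sigma^2+\rho^2$. If $|\Delta_jx_j|\leqslant a-a_1$, the two alternatives in $A_j$ force $V_j<-a_1$ and $V_j>a_1$ respectively. By Chebyshev's inequality,
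$$F(A_j)\leqslant\pi_j\{1-(1+\theta)\bar\epsilon\}+\Delta_j^2/(a-a_1)^2 .$$
Lemma 2, with $R=\rho^2/(a-a_1)^2$, shows that every plug-in proposal has gain at least $\gamma\Lambda$ for large $k$.

By Lemma 4(b), with probability tending to one the rule runs out of proposals, and then $\sum_{j\notin\hat S}\mathrm{pr}(\tilde\beta_jx_j>a)\leqslant\Lambda$. A second use of Chebyshev's inequality gives
$$\sum_{j\notin\hat S}\mathrm{pr}(|\beta_jx_j|>a_2)\leqslant2\log k+\rho^2/(a_2-a)^2 .$$
Each missed variable of the stated size contributes at least $k^{-r+o(1)}$ to this sum, where $r=a_2^2/\{(1+\xi)B'\}^2<1$. ∎

### *Proof of Theorem 6*

For (a), let a proposal be $(b_0,b,J)$, where $b$ is $k$-sparse and $J$ is a subset of its support with $|J|\geqslant4\Lambda$. Put $v_j=\mathrm{sign}(b_j)x_j$. Let $t_j^\pm$ be the positive part of the $\Lambda$th largest of $\pm v_l$ $(l\in J\setminus\{j\})$. Use the rule of § 2·2 with
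$$A_j=\{v_j>t_j^+,\ y\leqslant\eta^b-b_jx_j\}\cup\{v_j<-t_j^-,\ y>\eta^b-b_jx_j\},\qquad p_j=\frac{\Lambda-2\Lambda^{1/2}}{|J|}.$$
At any point, at most $\Lambda$ indices have $v_j>t_j^+$, and at most $\Lambda$ have $v_j<-t_j^-$. As in Lemma 1, it follows that $N_\omega\leqslant\Lambda\leqslant L$.

Let $U^\pm=\mathrm{pr}(\pm v_j>t_j^\pm\mid x_{-j})$. Each is the minimum of $1/2$ and a beta variable with parameters $(\Lambda,|J|-\Lambda)$. That variable has mean $\Lambda/|J|\leqslant1/2$ and variance at most $\Lambda/|J|^2$, so $E\big|U^\pm-\Lambda/|J|\big|\leqslant\Lambda^{1/2}/|J|$. For null $j$, this gives
$$F(A_j)\geqslant E\min(U^+,U^-)\geqslant p_j .$$
Validity follows from Lemma 4(a). Lemma 3 also remains true, since fixing the signs of $b$ on $J$ adds only a factor $2^k$ to its count.

Let $J$ be the set of unselected variables with $|\beta_j|\geqslant\delta$, and suppose that $|J|\,\mathrm{pr}(\delta|x_1|>a)\geqslant4\Lambda$. Then $(\beta_0,\beta,J)$ is a proposal. The number $K$ of $j\in J$ with $\delta v_j>a$ is binomial with mean at least $2\Lambda$, so $\mathrm{pr}(K<\Lambda)\leqslant e^{-\Lambda/4}$.

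If $K\geqslant\Lambda$, each index with $v_j>t_j^+$ has $\beta_jx_j>a$, and its first alternative has conditional probability at most $\{1-\Gamma^*(a)\}/2$ given $x$. Otherwise that probability is at most $1/2$. Treating the second alternative in the same way,
$$\sum_{j\in J}F(A_j)\leqslant\Lambda\{1-\Gamma^*(a)\}+\Lambda e^{-\Lambda/4}.$$
Since $e^{-\Lambda/4}\leqslant\Lambda^{-1/2}\leqslant\gamma$, the gain is at least
$$(1+\theta)\epsilon\Lambda-\epsilon\Lambda-\gamma\Lambda-2\Lambda^{1/2}-\Lambda e^{-\Lambda/4}\geqslant4\gamma\Lambda .$$
The last paragraph of the proof of Theorem 1 now applies.

For (b), let $F_j$ give $x_j$ variance $1-\epsilon$, leave the other covariates unchanged, and have predictor $\eta-\beta_jx_j$ and error variance $(1-\epsilon)\sigma^2$. With $t=\beta_j/\sigma$ and $v=(y-\eta)/\sigma$,
$$\frac{{\rm d}F_j}{{\rm d}F}=\frac1{1-\epsilon}\exp\left\{-\frac{(\epsilon+t^2)x_j^2+2tx_jv+\epsilon v^2}{2(1-\epsilon)}\right\}.$$
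The quadratic form is nonnegative when $t^2(1-\epsilon)\leqslant\epsilon^2$, which holds if $|\beta_j|\leqslant\sigma\epsilon$. Then $F\geqslant(1-\epsilon)F_j$, so $F$ itself lies in the neighbourhood of a model under which $j$ is null. ∎
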